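\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\bu}{\mathbf u}
\newcommand{\sH}{\mathsf H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cV}{\mathcal V}

\title{A Lie Bracket Criterion for Unique Solvability of the Weak Stochastic Maximum Principle in Degenerate Diffusion Models with Controlled Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the weak stochastic maximum principle singles out one control although the Hamiltonian is not concave in the state. The state is a Markovian regime-switching diffusion with bounded smooth coefficients. The control lies in a compact convex set and enters the drift affinely. The costs are bounded and Lipschitz, have Lipschitz state gradients, and the running cost is strongly convex in the control. If the control vector fields are bounded smooth combinations of the noise fields and their first Lie brackets, then exactly one control is stationary, it is optimal, and the value function has a Lipschitz gradient. No ellipticity or H\"ormander condition is needed. Conversely, if in a model without switching a control field leaves the span of these fields at a single point, then some smooth running cost has a continuum of optimal controls. Under a uniform rank condition the two results give a necessary and sufficient criterion.
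\end{abstract}

\section{Introduction}

The stochastic maximum principle (SMP) turns a control problem into a coupled system of forward and backward stochastic differential equations. Every optimal control solves this system; see Peng \cite{Peng} and Yong--Zhou \cite{YZ}. To use the principle one must also know that the solution one has found is the right one.

The usual guarantee is concavity. Sufficient versions of the SMP go back to Bismut \cite{Bismut}. Zhou \cite{Zhou} treats controlled diffusion coefficients and Donnelly \cite{Donnelly} regime switching. Li--Zheng \cite{LZ} look for one condition which is both necessary and sufficient. Their weak SMP uses only the first order adjoint process and asks that the control be a stationary point of the Hamiltonian in Clarke's sense. It is sufficient when the Hamiltonian is jointly concave in state and control and the terminal cost is convex. This excludes most nonlinear models.

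Noise is a second guarantee. For uniformly elliptic uncontrolled noise and regular Lipschitz data, the forward-backward system is uniquely solvable by Ma--Protter--Yong \cite{MPY} and Delarue \cite{Delarue}. Without noise, characteristics cross and uniqueness fails. The degenerate case lies in between. General results there require conditions such as monotonicity \cite{PW} or weak coupling \cite{PT}. Crisan--Delarue \cite{CrD} obtain derivative bounds when the nonlinearity involves only derivatives along the noise and the brackets satisfy a finite generation condition. When the nonlinearity acts across the noise, singular behaviour has been found in particular models by Carmona--Delarue \cite{CaD} and Collot--Ghoul--Masmoudi \cite{CGM}. This leads to the question of which systems have a uniquely solvable weak SMP for every cost.

The main contribution of this paper is an answer for systems with bounded smooth coefficients, affinely controlled drift, a compact convex control set, and regular bounded costs which are strongly convex in the control. What matters is whether the control acts within
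\[
\mathcal D=\operatorname{span}\{\sigma_j,\ [\sigma_j,\sigma_k]\},
\]
where $\sigma_j$ are the noise fields. If it does, with bounded smooth coefficients, then the weak SMP has exactly one solution and is necessary and sufficient. If it fails to do so at one point of a model without switching, we construct a $C^\infty$ cost with a continuum of optimal controls. Longer brackets, and brackets with the drift, do not restore uniqueness.

The threshold comes from scaling. In time $t$ a bounded control moves the state by $t$. The noise moves it by $t^{1/2}$ along $\sigma_j$, by $t$ along $[\sigma_j,\sigma_k]$, and by $t^{3/2}$ along the next brackets. First brackets are therefore critical, as is the half Laplacian for Burgers and Hamilton--Jacobi equations \cite{ADV,KNS,Silvestre}.

Three features of the results may be noted. Firstly, the noise and all its brackets may span a proper subspace of varying dimension, and the value function is still $C^{1,1}$ in every direction. Secondly, the excess cost of any control is bounded by its mean square defect in the weak SMP. Estimates of this type underlie the linear convergence of gradient methods, which \cite{RSZ,SS} obtain from convexity or smallness assumptions. Thirdly, the converse applies to every system that violates the bracket condition, without symmetry or a special form. We do not treat controlled diffusion coefficients.

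Section 2 formulates the problem and Section 3 states the main theorems. Section 4 gives three examples. Section 5 contains the estimates for the Bellman equation and constructs a focusing approximate solution. Section 6 proves the main theorems and Section 7 concludes.

\section{Problem Formulation}

Let $W$ be an $m$-dimensional Brownian motion and $\alpha$ an independent Markov chain with finite state space $I$ and generator $\mathcal Q$. Let $\{\mathcal F_t\}$ be their completed filtration. The state equation on $[0,T]$ is
\begin{equation}\label{state}
dx(t)=\big[b_0(x(t),\alpha(t-))+B(x(t),\alpha(t-))u(t)\big]dt+\sigma_j(x(t),\alpha(t-))\,dW^j(t),
\end{equation}
with $x(0)=x_0\in\R^n$ and $\alpha(0)=i_0$. Repeated indices are summed, and $B$ has columns $B_1,\dots,B_d$. A control is admissible if it is previsible with values in $U\subset\R^d$. Controls which agree $\mathbb P\otimes dt$-a.e.\ are identified.

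\medskip\noindent\textbf{Problem (S)} Minimize over admissible controls
\[
J(u)=E\Big[\int_0^T f(t,x(t),u(t),\alpha(t))\,dt+h(x(T),\alpha(T))\Big].
\]

We write $\cV(t,x,i)$ for the value of the problem started at $(t,x,i)$. The class $C_b^\infty$ consists of bounded smooth functions with bounded derivatives of all orders, $D$ is the derivative in $x$, and $[X,Y]=DY\,X-DX\,Y$. Vector fields also act on functions as derivations. Set
\[
\mathcal D(x,i)=\operatorname{span}\{\sigma_j(x,i),\ [\sigma_j,\sigma_k](x,i):1\le j,k\le m\}.
\]
We use the following assumptions.
\begin{enumerate}
\item[\textbf{(A1)}] In each regime, $b_0,B,\sigma_j\in C_b^\infty$.
\item[\textbf{(A2)}] The set $U$ is nonempty, compact and convex. For $u\in U$, the functions $f$ and $h$ are bounded, Lipschitz in $(t,x,u)$ and $C^1$ in $x$. The gradients $f_x,h_x$ are Lipschitz in $(x,u)$, uniformly in $t$.
\item[\textbf{(A3)}] For some $\lambda_0>0$, the map $u\mapsto f(t,x,u,i)-\frac{\lambda_0}2|u|^2$ is finite and convex on $\R^d$.
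\item[\textbf{(A4)}] In each regime, $B_a=\beta_a^j\sigma_j+\beta_a^{jk}[\sigma_j,\sigma_k]$ with $\beta^j_a,\beta_a^{jk}\in C_b^\infty$.
\end{enumerate}
There is no convexity assumption in $x$, and $f$ need not be differentiable in $u$.

\section{Weak Stochastic Maximum Principle}

The Hamiltonian is $H=-f+(b_0+Bu)\cdot p+\sigma_j\cdot q_j$. For an admissible pair $(x,u)$, the adjoint equation
\begin{equation}\label{adjoint}
dp=-H_x(t,x,u,\alpha(t-),p,q)\,dt+q_j\,dW^j+s\bullet dQ,\qquad p(T)=-h_x(x(T),\alpha(T)),
\end{equation}
has a unique square integrable solution \cite{LZ}. Here $s\bullet dQ$ is the integral against the compensated jump processes of $\alpha$. We call $u$ \emph{stationary} if it satisfies the weak SMP
\begin{equation}\label{weak}
0\in\partial_u(-H)(t,x(t),u(t),\alpha(t-),p(t),q(t))+N_U(u(t)),\qquad \mathbb P\otimes dt\text{-a.e.}
\end{equation}
By (A2) and (A3), Clarke's gradient and normal cone are those of convex analysis. The defect of an arbitrary admissible control, computed with its own state and adjoint processes, is
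\[
\mathcal R(u)=E\int_0^T\operatorname{dist}\big(0,\partial_u(-H)+N_U(u(t))\big)^2dt .
\]

\begin{theorem}[Sufficiency and uniqueness]\label{main1}
Let \textbf{(A1)}--\textbf{(A4)} hold. Then $D\cV(t,\cdot,i)$ exists and is Lipschitz, uniformly in $(t,i)$. There is exactly one stationary control $\bar u$. It is the unique optimal control, and $\bar p(t)=-D\cV(t,\bar x(t),\alpha(t))$. Moreover, every admissible $u$ satisfies
\begin{equation}\label{PL}
C^{-1}E\int_0^T|u-\bar u|^2dt\le J(u)-\cV(0,x_0,i_0)\le C\,\mathcal R(u),
\end{equation}
with $C$ independent of $u$, $x_0$ and $i_0$.
\end{theorem}

\begin{theorem}[Necessity of the bracket condition]\label{main2}
Let \textbf{(A1)} hold and suppose there is no switching, that is, $\mathcal Q=0$. Suppose $B(x_0,i_0)e\notin\mathcal D(x_0,i_0)$ for a unit vector $e\in\R^d$. Then for every $T>0$ there is $f_0\in C_b^\infty([0,T]\times\R^n)$ such that, for all large $M$, Problem (S) with
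\[
U=\{ve:|v|\le M\},\qquad f=\tfrac12|u|^2+f_0(t,x),\qquad h=0
\]
has a continuum of optimal controls, all stationary. The function $\cV(0,\cdot,i_0)$ is not differentiable at $x_0$. The second inequality in \eqref{PL} does not hold with a constant uniform over initial states near $x_0$.
\end{theorem}

\begin{corollary}\label{cor}
Let \textbf{(A1)} hold, and let the nonzero singular values of the matrix with columns $\sigma_j,[\sigma_j,\sigma_k]$ be bounded away from zero. Then $\operatorname{Range}B(x,i)\subset\mathcal D(x,i)$ for all $(x,i)$ if and only if any one of the following holds for all generators, horizons, initial data and $(U,f,h)$ satisfying \textbf{(A2)}--\textbf{(A3)}:
\begin{enumerate}
\item[(i)] exactly one control is stationary;
\item[(ii)] exactly one control is optimal;
\item[(iii)] $\cV(0,\cdot,i)$ is differentiable;
\item[(iv)] $J(u)-\cV(0,x_0,i_0)\le C\mathcal R(u)$ with $C$ independent of $u$ and $x_0$.
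\end{enumerate}
\end{corollary}

\begin{remark}
Theorem \ref{main2} shows that uniqueness and the quantitative form of sufficiency fail. It does not assert that a nonoptimal stationary control always exists. Example \ref{ex2} gives a system where one does.
\end{remark}

\section{Examples}

\subsection{Examples without Regime-Switching}

\begin{example}[The threshold]
Let
\[
dx_1=dW^1,\qquad dx_2=u\,dt+\sin^N(x_1)\,dW^2 .
\]
For every integer $N\ge1$ the noise fields satisfy H\"ormander's condition, and they are elliptic off the lines $x_1\in\pi\mathbb Z$. If $N=1$, then $B=\sin(x_1)\sigma_2+\cos(x_1)[\sigma_1,\sigma_2]$ and Theorem \ref{main1} applies. It still applies after adding any number of noiseless uncontrolled coordinates and any $C_b^\infty$ drift. If $N\ge2$, then $B\notin\mathcal D(0)$, and some smooth cost has a continuum of optimal controls from the origin.
\end{example}

\begin{example}[Brackets with the drift]\label{ex2}
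Let $dx_1=dW$, $dx_2=(\sin x_1+u)dt$ and $x(0)=0$. The uncontrolled diffusion satisfies the parabolic H\"ormander condition, but (A4) fails. Take $T=1$, $U=[-3,3]$, $f=\frac12(u+\sin x_1)^2$ and $h=2\cos x_2$. The control $u=-\sin x_1$ has $p=q=0$, so it is stationary, and its cost is $2$. The control $u=\pi/2-\sin x_1$ has cost $\pi^2/8<2$.
\end{example}

\subsection{An Example with Regime-Switching}

\begin{example}[A vehicle with two modes]
Let $(x_1,x_2)$ be a position and $x_3$ a heading. In regime 1 take $\sigma_1=(\cos x_3,\sin x_3,0)$, $\sigma_2=(0,0,1)$ and $Bu=u\in\R^3$. The sideways direction is controlled and carries no noise, but it is the direction of $[\sigma_1,\sigma_2]$. In regime 2 take $\sigma_1=0$, $\sigma_2=(0,0,1)$ and $Bu=(0,0,u_3)$. Then (A4) holds. Let $U$ be a closed ball and $f=|u|+\frac12|u|^2+f_0(x,i)$. For all $b_0,f_0,h\in C_b^\infty$ and all switching rates, \eqref{weak} determines the optimal control. For instance, $f_0$ may be a nonconvex penalty for several obstacles.
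\end{example}

\section{Preliminary Results}

Subsections 5.1--5.4 assume (A1)--(A4). The constant $C$ may change from line to line, and $\|\cdot\|_{L^p}$ is the norm of $L^p(\mathbb P)$. Symmetric matrices are identified with bilinear forms and carry the operator norm.

\subsection{The Regularized Bellman Equation}

Let $F(t,x,\zeta,i)=\min_{u\in U}\{u\cdot\zeta+f(t,x,u,i)\}$, with minimizer $\hat u$. By strong convexity, $\hat u$ is Lipschitz in $(x,\zeta)$ and $\frac12$-H\"older in $t$. The function $F$ is Lipschitz and concave in $\zeta$, with $F_\zeta=\hat u$ and $F_x=f_x(t,x,\hat u,i)$. Both gradients are Lipschitz in $(x,\zeta)$ and, by interpolation, $\frac12$-H\"older in $t$.

For $0<\epsilon\le1$ let $F^\epsilon,h^\epsilon$ be mollifications of $F,h$, after extending $F$ constantly in time. Append the constant fields $\sqrt\epsilon e_1,\dots,\sqrt\epsilon e_n$, driven by new Brownian motions, to the list $(\sigma_j)$. Assumptions (A1) and (A4) persist with bounds independent of $\epsilon$. Put $\sH(t,x,p,i)=b_0\cdot p+F^\epsilon(t,x,B^\intercal p,i)$ and consider
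\begin{equation}\label{HJB}
\partial_tV+\tfrac12D^2V(\sigma_j,\sigma_j)+\sH(t,x,DV,i)+\mathcal QV=0,\qquad V(T)=h^\epsilon .
\end{equation}
This system is uniformly parabolic, and its nonlinearity is smooth and globally Lipschitz in $(V,DV)$. Duhamel's formula and the linear Schauder theory \cite{Friedman} give a solution $V=V^\epsilon\in C_b^\infty$. All constants below are independent of $\epsilon$. Write
\[
w=DV,\qquad\Gamma=D^2V,\qquad \bu=F^\epsilon_\zeta(t,x,B^\intercal w,i)\in U,\qquad K(t)=1+\sup_{s\ge t,\,x,\,i}|\Gamma(s,x,i)|.
\]
The \emph{frozen process} from $(t,x,i)$ solves $dx_s=(b_0+B\bu)\,ds+\sigma_j\,dW^j$ with the regime kept equal to $i$.

Differentiate \eqref{HJB} once and apply It\^o's formula. Along the frozen process, for stopping times $t\le\tau\le T$,
\begin{equation}\label{first}
w(t,x)\cdot e=E\Big[w(\tau,x_\tau)\cdot\eta_\tau+\int_t^\tau(\sH_x+\mathcal Qw)\cdot\eta_s\,ds\Big],\qquad d\eta=D\sigma_j\,\eta\,dW^j,\quad\eta_t=e.
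\end{equation}
Let $\mathcal L$ be the generator of $(x_s,\xi_s)$, where $d\xi=\sH_{px}\xi\,ds+D\sigma_j\,\xi\,dW^j$. Differentiating \eqref{HJB} twice gives
\begin{equation}\label{second}
(\partial_t+\mathcal L+\mathcal Q)\,\Gamma(\xi,\xi)=-\sH_{pp}(\Gamma\xi,\Gamma\xi)-\sH_{xx}(\xi,\xi)-\Gamma\big(\sigma_j,D^2\sigma_j(\xi,\xi)\big).
\end{equation}
The next estimates are of classical type; compare \cite[Chapter 4]{Krylov}.

\begin{lemma}\label{basic}
We have $|V|+|\partial_tV|+|w|+|\Gamma(\sigma_j,\sigma_k)|\le C$ and $\Gamma\le C\,\mathrm{Id}$. Moreover,
\begin{gather}
|\Gamma(\sigma_j,\xi)|\le C\big(|\xi|^2+|\Gamma(\xi,\xi)|\big)^{1/2},\label{CS}\\
K(t)\le C+C\int_t^T\sup_{x,i}|\Gamma B|^2(s,x,i)\,ds.\label{Ric}
\end{gather}
In particular $K(T-\delta_0)\le C$ for some $\delta_0>0$ independent of $\epsilon$.
\end{lemma}

\begin{proof}
The maximum principle bounds $V$. It also bounds $\partial_tV$, which solves a linear system with bounded source $F^\epsilon_t$ and bounded terminal value. Since $|\sH_x|\le C(1+|w|)$, formula \eqref{first} and Gronwall's inequality bound $w$. The first two derivatives of $\sH$ in $(x,p)$ are then bounded along the solution.

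Now let the regime switch, take $|\xi_t|=1$, and define $\eta'$ by $\eta'_t=0$ and $d\eta'=[D\sigma_j\eta'+D^2\sigma_j(\xi,\xi)]dW^j$. In the drift of $\Gamma(\xi,\xi)+w\cdot\eta'$ the last term of \eqref{second} cancels. Hence
\begin{equation}\label{rep}
\Gamma(t,x,i)(\xi_t,\xi_t)=E\Big[D^2h^\epsilon(\xi_T,\xi_T)+\int_t^T\sH_{pp}(\Gamma\xi,\Gamma\xi)\,ds\Big]+O(1).
\end{equation}
As $-C|B^\intercal v|^2\le\sH_{pp}(v,v)\le0$, this gives $\Gamma\le C\,\mathrm{Id}$ and \eqref{Ric}. By \eqref{HJB}, the sum $\Gamma(\sigma_j,\sigma_j)$ is bounded. So the nonnegative form $C\,\mathrm{Id}-\Gamma$ is bounded on each $\sigma_j$. The Cauchy--Schwarz inequality for this form gives \eqref{CS} and the bound on $\Gamma(\sigma_j,\sigma_k)$. The last claim follows from $K(t)\le C+C\int_t^TK^2$.
\end{proof}

Our aim is the bound $|\Gamma B|\le C\sqrt K$, which makes \eqref{Ric} linear. Put $\sigma_0=b_0-\frac12D\sigma_j\,\sigma_j$. The indices $j,k,l$ never take the value $0$. Define the finite families
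\[
\cY_2=\{\sigma_j,\ [\sigma_k,\sigma_j],\ B_a\},\qquad \cY_3=\{[\sigma_l,Y]:Y\in\cY_2\}\cup\{[\sigma_0,\sigma_j]\}.
\]

\subsection{Continuity along First Brackets}

Semiconcavity provides a small region where a bracket derivative of $V$ is almost constant. By (A4), the control cannot prevent the state from visiting that region.

\begin{lemma}\label{cont}
There is a nondecreasing function $\omega$, independent of $\epsilon$, with $\omega(\rho)\ge\rho$ and $\omega(0+)=0$, such that the frozen process from $(t,x,i)$ satisfies
\[
\|Y(x)\cdot(w(s,x_s)-w(t,x))\|_{L^2}+\|\bu(s,x_s)-\bu(t,x)\|_{L^2}\le\omega(\rho)
\]
whenever $Y\in\cY_2$, $t\le T-\delta_0$ and $0\le s-t\le\rho^2\le\delta_0$.
\end{lemma}

\begin{proof}
Fix a base point $(t,x,i)$ with $t\le T-\delta_0$. With all fields evaluated at $x$, put
\[
\Xi(\theta,y,z)=\theta\sigma_0+\tfrac12y^jy^kD\sigma_k\,\sigma_j+\sum_{j<k}z^{jk}[\sigma_j,\sigma_k].
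\]
For $r^2\le\delta_0$, let $\mathcal C_r$ be the set of points
\begin{equation}\label{cyl}
\big(t+r^2\theta,\ x+ry^j\sigma_j+r^2(\Xi(\theta,y,z)+e)\big),\qquad 0\le\theta\le1,\quad|y|,|z|\le1,\quad|e|\le\sqrt r .
\end{equation}
The coordinates $(\theta,y,z,e)$ need not be unique. The sets $\mathcal C_r$ increase with $r$, and $\mathcal C_{r/4}$ corresponds to $\theta,|z|\le\frac1{16}$, $|y|\le\frac14$, $|e|\le\sqrt r/32$.

\emph{Step 1: hitting a target.} Start the frozen process at a point of $\mathcal C_{r/4}$ with coordinates $(\theta_1,y_1,z_1,e_1)$. Let $\mathsf y$ be the rescaled Brownian motion started from $y_1$ at time $\theta_1$. The second order stochastic Taylor formula and (A4) show that the process has the form \eqref{cyl}, without the constraints, with
\begin{equation}\label{coord}
y_\theta=\mathsf y_\theta+r\int_{\theta_1}^\theta\beta',\qquad z_\theta=z_1+\frac12\int_{\theta_1}^\theta\mathsf y\wedge d\mathsf y+\int_{\theta_1}^\theta\beta'',\qquad\big\|\sup_{\theta\le1}|e_\theta-e_1|\big\|_{L^2}\le Cr .
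\end{equation}
Here $\beta',\beta''$ are adapted and bounded by $C$.

Fix $|z^*|<\frac1{16}$ and $0<\delta<\frac18$. We claim that, with probability at least $c(\delta)>0$, the pair $(\mathsf y,z)$ stays in $\{|y|,|z|\le\frac34\}$ until time $\frac12$ and is then within $\delta$ of $(0,z^*)$. Divide $[\theta_1,\frac12]$ into $N$ equal intervals with $C/N<\delta/2$. Without $\beta''$, the pair is Brownian motion with its L\'evy area. From any point of $\{|y|,|z|\le\frac14\}$, this process has positive probability of staying in $\{|y|,|z|<\frac12\}$ during one interval and ending within $\delta/2$ of $(0,z^*)$. Indeed, Chow's theorem joins any two points of the open box by a horizontal path inside it, and each tube around that path has positive probability by the support theorem \cite{SV}. By lower semicontinuity and compactness, the probability is at least some $c_0>0$. The drift $\beta''$ is additive and contributes less than $\delta/2$ per interval. Successive conditioning proves the claim with $c=c_0^N$.

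\emph{Step 2: compactness.} For $\xi\in\R^n$ let
\[
v(\theta,y,\xi)=r^{-2}\big[V(t+r^2\theta,x+ry^j\sigma_j+r^2\xi)-V(t,x)-ry^j\sigma_j\cdot w(t,x)\big].
\]
By Lemma \ref{basic}, $v$ is uniformly Lipschitz in $(\theta,\xi)$, with $D_y^2v\le C$ and $D^2_\xi v\le Cr^2$. Expanding $V$ along the flow of $y^j\sigma_j$ and using $|\Gamma(\sigma_j,\sigma_k)|\le C$ gives $|v(0,y,0)|\le C|y|^2$. Semiconcavity then makes these functions locally uniformly Lipschitz in $y$ too. In particular $\sigma_j(x)\cdot w=\sigma_j(x)\cdot w(t,x)+r\partial_{y^j}v$ has oscillation $O(r)$ on $\mathcal C_r$.

\emph{Step 3: decay of oscillation.} Fix $j<k$ and let $g=[\sigma_j,\sigma_k](x)\cdot w$. Let $\mathsf o(r)$ be the supremum of $\operatorname{osc}_{\mathcal C_r}g$ over all $\epsilon$ and all base points, and let $\mathsf o_*=\mathsf o(0+)$. Choose a sequence of parameters $\epsilon$, base points and radii $r\to0$ along which $\operatorname{osc}_{\mathcal C_{r/4}}g\to\mathsf o_*$. Passing to a subsequence, $v\to v_\infty$ and $\Xi\to\Xi_\infty$ locally uniformly, and $v_\infty$ is concave in $\xi$.

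The concave function $z\mapsto v_\infty(\frac12,0,\Xi_\infty(\frac12,0,z))$ is differentiable at some $z^*$ with $|z^*|<\frac1{16}$. Let $g^*$ be its derivative in $z^{jk}$ there. We have $w=D_\xi v$, and limits of these gradients along convergent points are supergradients of $v_\infty$ in $\xi$. Hence, given $\gamma>0$, there is $\delta>0$ such that eventually $|g-g^*|\le\gamma$ at all points \eqref{cyl} with $\theta=\frac12$ and $|(y,z)-(0,z^*)|\le2\delta$.

Start the frozen process in $\mathcal C_{r/4}$. Stop it at $\theta=\frac12$, or earlier if its coordinates reach the limits in \eqref{cyl}. By \eqref{first}, the initial value of $g$ differs from the mean of its stopped value by $O(r)$. By Step 1, the stopped value is within $\gamma$ of $g^*$ with probability at least $c=c(\delta)/2$, for small $r$. Therefore
\[
\sup_{\mathcal C_{r/4}}g\le(1-c)\sup_{\mathcal C_r}g+c(g^*+\gamma)+Cr,
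\]
and symmetrically for the infimum. Subtracting and passing to the limit gives $\mathsf o_*\le(1-c)\mathsf o_*+2c\gamma$. Thus $\mathsf o_*\le2\gamma$, and so $\mathsf o_*=0$.

By \eqref{coord}, the process from $(t,x)$ stays in $\mathcal C_{\sqrt\rho}$ for a time $\rho^2$ with probability tending uniformly to one as $\rho\to0$. Together with (A4), this bounds the first term in the lemma. The second is then bounded by the uniform continuity of $F^\epsilon_\zeta$ and $B$.
\end{proof}

\subsection{Taylor Expansions}

Fix $(t,x,i)$ with $t\le T-\delta_0$ and a small $\rho>0$. Put $\tau=t+\rho^2$ and $\hat W_\theta=(W_{t+\rho^2\theta}-W_t)/\rho$. Along the frozen process, let $\Phi_{r,s}$ be the fundamental solution of $\mathcal T\xi=0$, where
\[
\mathcal T\xi=d\xi-(D\sigma_0+\bu_aDB_a)\xi\,ds-D\sigma_k\,\xi\circ dW^k .
\]
This is the linearized state equation with the control held fixed.

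\begin{lemma}\label{taylor}
Let $t\le r\le s\le\tau$, $W_{r,s}=W_s-W_r$ and $Y\in\cY_2\cup\cY_3$. With the fields on the right evaluated at $x_s$,
\begin{align*}
\Phi_{r,s}Y(x_r)&=Y-[\sigma_l,Y]W^l_{r,s}+O(\rho^2),\\
\Phi_{r,s}\sigma_j(x_r)&=\sigma_j-[\sigma_k,\sigma_j]W^k_{r,s}+[\sigma_l,[\sigma_k,\sigma_j]]\int_r^sW^k_{r,v}\circ dW_v^l\\
&\qquad-[\sigma_0,\sigma_j](s-r)-[B_a,\sigma_j]\int_r^s\bu_a(v,x_v)\,dv+O(\rho^3).
\end{align*}
The remainders are measured in any conditional $L^p$ norm given $\mathcal F_r$, $p<\infty$.
\end{lemma}

\begin{proof}
For a scalar continuous semimartingale $c$ and a smooth field $X$,
\[
\mathcal T(cX)=X\circ dc+c[\sigma_k,X]\circ dW^k+c\big([\sigma_0,X]+\bu_a[B_a,X]\big)ds .
\]
Apply this to the explicit terms on the right sides. In It\^o form, what remains after cancellation is $O(1)ds+O(\rho)dW$ in the first case and $O(\rho)ds+O(\rho^2)dW$ in the second. The two sides agree at $s=r$, so the moment estimate for linear equations with bounded coefficients gives the result.
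\end{proof}

Let $\mathcal I$ consist of the ordered words $kj$, of weight 2, and the words $lkj$ and $0j$, of weight 3. Write $|\iota|$ for the weight of $\iota\in\mathcal I$, and set
\[
Y_{kj}=[\sigma_k,\sigma_j],\qquad Y_{lkj}=[\sigma_l,Y_{kj}],\qquad Y_{0j}=[\sigma_0,\sigma_j]+\bu_a(t,x)[B_a,\sigma_j].
\]
The coefficient $\bu(t,x)$ is frozen at the starting point. Call a deterministic $C^1$ path $\varphi=(\varphi^j)$ on $[0,1]$ a \emph{bridge} if $\varphi(0)=\varphi(1)=0$. Define the random vector $a^\varphi\in\R^{\mathcal I}$ by
\begin{gather*}
a^\varphi_{kj}=-\int_0^1\dot\varphi^j_\theta\,\hat W^k_{\theta,1}\,d\theta,\qquad
a^\varphi_{0j}=-\int_0^1\dot\varphi^j_\theta\,(1-\theta)\,d\theta,\\
a^\varphi_{lkj}=\int_0^1\dot\varphi^j_\theta\int_\theta^1\hat W^k_{\theta,v}\circ d\hat W^l_v\,d\theta .
\end{gather*}

\begin{lemma}\label{dense}
Finite sums $\sum_\nu\Psi_\nu a^{\varphi_\nu}$, where $\varphi_\nu$ are bridges and $\Psi_\nu$ are $C_b^\infty$ functions of finitely many values of $\hat W$, are dense in $L^2(\sigma(\hat W);\R^{\mathcal I})$.
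\end{lemma}

\begin{proof}
Let $c$ be orthogonal to all such sums. Almost surely, $c\cdot a^\varphi=0$ for a countable dense set of bridges. It follows that, for each $j$, the path
\[
\theta\mapsto c_{kj}\hat W^k_\theta+c_{lkj}\Big(\int_0^\theta\hat W^l\circ d\hat W^k-\hat W^k_\theta\hat W^l_1\Big)+c_{0j}\theta
\]
is constant. Along a suitable sequence of partitions, the covariations of the finitely many processes involved converge almost surely. So quadratic variation may be computed pathwise, with random coefficients. It gives $c_{kj}+c_{lkj}(\hat W^l_\theta-\hat W^l_1)=0$ for all $k$ and $\theta$. Hence $c_{kj}=0$, then $c_{lkj}=0$, and finally $c_{0j}=0$.
\end{proof}

\subsection{Lipschitz Property of the Gradient}

We now trade a variation of the initial state for a variation of the noise. The use of iterated integrals for this purpose is due to Kusuoka--Stroock \cite{KS}, and the idea of allowing a remainder appears in Hairer--Mattingly \cite{HM}. Here the remainder also contains the derivative of the unknown feedback.

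At each point $(x,i)$ define the norm
\[
|\pi|_\rho=\rho^2\max_{Y\in\cY_2}|\pi\cdot Y|+\rho^3\max_{Y\in\cY_3}|\pi\cdot Y|+\rho^4|\pi|,
\]
and let $|\cdot|_\rho^*$ be the dual norm. Note that $|\xi|\le C\rho^2|\xi|^*_\rho$. Fix $t_0$, write $K=K(t_0)$, and put
\[
\cA(\rho)=\sup\max_{|e|=1}|\Gamma e|_\rho,\qquad\cB(\rho)=\sup\max_{Y\in\cY_2}|\Gamma Y|_\rho ,
\]
with suprema over $[t_0,T]\times\R^n\times I$. Both are continuous in $\rho$ and vanish at $\rho=0$.

\begin{lemma}\label{key}
There are $b_*,C_*>0$, independent of $\epsilon$ and $t_0$, such that if $\rho\le b_*$, $\cB(\rho)\le b_*$ and $\rho^4K\le1$, then
\[
\cA(\rho)\le C_*,\qquad\cB(\rho)\le C_*\big(\omega(\rho)+\rho^2\sqrt K\big).
\]
\end{lemma}

\begin{proof}
Times $t\ge T-\delta_0$ contribute at most $C\rho^2$ to both suprema. So fix $(t,x,i)$ with $t_0\le t\le T-\delta_0$, and write $\Gamma_\tau=\Gamma(\tau,x_\tau,i)$.

\emph{Step 1: the feedback is small.} Let $\xi_s$ be the derivative of the frozen process when $x$ moves in a direction $\xi_t$ with $|\xi_t|_\rho^*\le C$, and $\hat W$ moves in the direction of a bridge $\varphi$. With $\theta=(s-t)/\rho^2$ and $v_r=D\bu(r,x_r)\xi_r$,
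\begin{equation}\label{tangent}
\xi_s=\Phi_{t,s}\xi_t+\rho^{-1}\int_t^s\Phi_{r,s}\sigma_j(x_r)\,\dot\varphi^j_{(r-t)/\rho^2}\,dr+\int_t^s\Phi_{r,s}B(x_r)v_r\,dr .
\end{equation}
Let $\bar v=\sup_r\|v_r\|_{L^4}$, which is finite. Lemma \ref{taylor} and conditioning on $\mathcal F_r$ bound the $|\cdot|^*_\rho$-norm of the last integral by $C\bar v$ in $L^4$. They also give
\[
\big\|\,|\xi_s-\rho\varphi^j_\theta\sigma_j(x_s)|_\rho^*\,\big\|_{L^4}\le C_\varphi+C\bar v .
\]
Now $|D\bu\,\xi|\le C|\xi|+C\max_a|\Gamma(B_a,\xi)|\le C(\rho^2+\cB)|\xi|^*_\rho$. By \eqref{CS} we also have $\rho|D\bu\,\sigma_j|\le C(\rho+\sqrt\cB)$. Thus $\bar v\le C_\varphi(\rho+\sqrt\cB)+C(\rho^2+\cB)\bar v$. For small $b_*$,
\[
\bar v\le C_\varphi\vartheta,\qquad\text{where }\vartheta=\omega(\rho)+\sqrt{\cB}.
\]

\emph{Step 2: exchanging the variations.} Let $\xi^\varphi$ correspond to $\xi_t=0$, and let $\xi^\iota$ correspond to $\varphi=0$ and $\xi_t=\rho^{|\iota|}Y_\iota(x)$. Insert Lemma \ref{taylor} into \eqref{tangent}, and use Lemma \ref{cont} to freeze $\bu$. Since $\varphi(1)=0$, in both cases
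\[
\xi_\tau=\sum_{\iota'\in\mathcal I}a_{\iota'}\rho^{|\iota'|}Y_{\iota'}(x_\tau)+\xi'+\xi'',\qquad\|\xi'\|_{L^2}\le C_\varphi\rho^4,\quad\big\||\xi''|_\rho^*\big\|_{L^2}\le C_\varphi\vartheta .
\]
For $\xi^\varphi$ the coefficient vector is $a^\varphi$. For $\xi^\iota$ it is $a^\iota=\mathbf e_{kj}-\hat W_1^l\mathbf e_{lkj}$ if $\iota=kj$, and $a^\iota=\mathbf e_\iota$ if $|\iota|=3$.

Given $\delta>0$, Lemma \ref{dense} approximates each $a^\iota$ within $\delta$ by a sum $\sum\Psi_\nu a^{\varphi_\nu}$. The choice depends only on $\delta$ and the number of noises. Consequently, with new remainders,
\begin{equation}\label{exchange}
\xi^\iota_\tau=\sum_\nu\Psi_\nu\xi_\tau^{\varphi_\nu}+\xi'+\xi'',\qquad\|\xi'\|_{L^2}\le C_\delta\rho^4,\quad\big\||\xi''|^*_\rho\big\|_{L^2}\le C\delta+C_\delta\vartheta .
\end{equation}
For a fixed vector $e$ with $|e|\le C$, let $X_e=e\cdot(w(\tau,x_\tau)-w(t,x))$. Its derivative in the direction $\varphi$ is $\Gamma_\tau(e,\xi^\varphi_\tau)$. Gaussian integration by parts gives
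\begin{equation}\label{ibp}
\big|E[\Psi\,\Gamma_\tau(e,\xi_\tau^\varphi)]\big|=\Big|E\Big[X_e\Big(\Psi\int_0^1\dot\varphi\cdot d\hat W-D_\varphi\Psi\Big)\Big]\Big|\le C_{\Psi,\varphi}\|X_e\|_{L^2}.
\end{equation}

\emph{Step 3: the estimate.} Differentiate \eqref{first} in the direction $\xi_t^\iota$. We have $\|\xi_s^\iota\|_{L^4}\le C\rho^2$ and $\|\eta_\tau-e\|_{L^4}\le C\rho$. The derivative of $\eta$ is $O(\rho)$ in $L^2$. The function $\sH_x+\mathcal Qw$, evaluated along $V$, is $CK$-Lipschitz in $x$. Hence
\[
\rho^{|\iota|}\Gamma(t,x)(e,Y_\iota)=E\,\Gamma_\tau(e,\xi^\iota_\tau)+O\big(\rho(1+\cA)+\rho^4K\big).
\]
By (A4), each field of $\cY_k$, $k=2,3$, is a bounded combination of the $\sigma_j$ and the $Y_\iota$ with $|\iota|\le k$. By \eqref{CS}, $|\Gamma\sigma_j|\le C\sqrt K$. Combining these facts with \eqref{exchange} and \eqref{ibp}, we obtain
\[
|\Gamma(t,x)e|_\rho\le(C\delta+C_\delta\vartheta)\big\||\Gamma_\tau e|_\rho\big\|_{L^2}+C_\delta\big(\|X_e\|_{L^2}+\rho^2\sqrt K\big)+C\rho(1+\cA).
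\]
Fix $\delta$, and then $b_*$, so that $C\delta+C_\delta\vartheta\le\frac14$ and $C\rho\le\frac14$. Taking unit vectors $e$ gives $\cA\le\frac12\cA+C$, which is the first claim.

Next take $e=Y(x)$ with $Y\in\cY_2$. Then $\|X_e\|_{L^2}\le\omega(\rho)$ by Lemma \ref{cont}, and $|\Gamma_\tau e|_\rho\le\cB+\cA|Y(x_\tau)-Y(x)|$. This gives $\cB\le\frac14\cB+C(\omega(\rho)+\rho^2\sqrt K)$, which is the second claim.
\end{proof}

\begin{proposition}\label{C11}
We have $|D^2V^\epsilon|\le C$ on $[0,T]\times\R^n\times I$.
\end{proposition}

\begin{proof}
Choose $0<\delta\le\min(b_*,1)$ with $C_*(\omega(\delta)+\delta^2)\le b_*/2$, and let $\rho_*=\delta K^{-1/4}$. For $\rho\le\rho_*$, Lemma \ref{key} improves $\cB(\rho)\le b_*$ to $\cB(\rho)\le b_*/2$. By continuity $\cB(\rho_*)\le b_*$, and hence $\cA(\rho_*)\le C_*$. This yields $|\Gamma B_a|\le C_*\delta^{-2}\sqrt{K(t_0)}$ at time $t_0$. As $t_0$ is arbitrary, \eqref{Ric} and Gronwall's inequality complete the proof.
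\end{proof}

\subsection{A Focusing Approximate Solution}

We now assume the hypotheses of Theorem \ref{main2}. Drop the regime, put $Z=Be$, and regard the control as a scalar. Let $L$ be the generator of \eqref{state} with $u=0$. We seek a function whose Bellman residual
\[
\mathcal N(V)=\partial_tV+LV-\tfrac12(ZV)^2
\]
is smooth up to $t=0$, although its characteristics focus at $(0,x_0)$.

\medskip\noindent\emph{Normal form.} Choose $\pi\perp\mathcal D(x_0)$ with $\pi\cdot Z(x_0)=1$. The matrix $\pi\cdot D\sigma_j\,\sigma_k(x_0)$ is symmetric and vanishes on the kernel of $\sigma(x_0)$. It therefore equals $S(\sigma_k(x_0),\sigma_j(x_0))$ for some symmetric form $S$. The function
\[
\phi(x)=\pi\cdot(x-x_0)-\tfrac12S(x-x_0,x-x_0)
\]
satisfies $\sigma_j\phi=\sigma_k\sigma_j\phi=0$ at $x_0$.

Take flow-box coordinates $(y',y'',z)$ centred at $x_0$, in which $Z=\partial_z$ and $\{z=0\}=\{\phi=0\}$. Choose them so that the vectors $\partial_{y'}$ span the same space as the $\sigma_j(0)$. Either group of $y$-variables may be empty. Since $z$ is a smooth multiple of $\phi$, the functions $\gamma_j=\sigma_jz$ satisfy $\gamma_j(0)=0$ and $D_{y'}\gamma_j(0)=0$. After shrinking the chart, extend it to a diffeomorphism of $\R^n$ which is affine outside a compact set. This preserves (A1).

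Choose $g\in C_c^\infty$ with $Zg=Lz$ near $0$. Writing the unknown as $g+V$ replaces $b_0$ by $b_0-(Zg)Z$ and changes the residual by a $C_b^\infty$ function. We make this replacement until Step 4 of Subsection 6.2. Thus $Z=\partial_z$ and $Lz=0$ in a neighbourhood $\mathcal O\subset\{|z|<1/3\}$ of the origin.

Give $y'$ weight 1 and give $y'',z$ weight 2. Expanding the coefficients at $0$ gives $L\sim\sum_{j\ge0}L_j$, where $L_j$ has polynomial coefficients and is homogeneous of degree $j-2$. Because $\gamma$ vanishes to weighted order 2, the derivative $\partial_z$ does not occur in $L_0$, and $\partial_z^2$ occurs only in the $L_j$ with $j\ge2$. This is where the hypothesis of Theorem \ref{main2} is used.

\medskip\noindent\emph{The leading term.} Let $\psi$ be the odd function on $[-2,2]$ with $\psi=0$ on $[0,1]$ and $\psi(a)=e^{-1/(a-1)}$ for $a>1$. For $0<t\le1$ define $a=a(t,z)$, $\kappa$ and $V_0$ by
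\[
z=ta+\psi(a),\qquad\kappa=t+\psi'(a),\qquad V_0=-za+\tfrac12ta^2+\int_0^a\psi .
\]
Then $\partial_zV_0=-a$, $\partial_tV_0=\frac12a^2$ and $\partial_z^2V_0=-1/\kappa$. So $V_0$ solves the noiseless equation, and all characteristics $z=ta$ with $|a|\le1$ issue from the origin.

Fix $\eta=1/100$ and a small $\tau_0>0$. Put
\[
R=R(t)=t^{1/2-\eta},\qquad G_0=|y'|^4+|y''|^2,\qquad G=G_0+z^2,
\]
and $\Omega_c=\{(t,x):0<t\le\tau_0,\ G(x)\le cR(t)^4\}$. The symbol $\ell$ stands for $C|\log t|^C$. A function is \emph{flat} if it and each of its derivatives are $O(t^N)$ for every $N$. Fix a smooth $\chi:\R\to[0,1]$ equal to 1 on $(-\infty,\frac12]$ and to 0 on $[1,\infty)$.

\begin{lemma}\label{approx}
There is a smooth function $\tilde V$ on $\Omega_9$ such that $\mathcal N(\tilde V)$ is flat and each derivative of $\tilde V$ is bounded by a power of $1/t$. The difference $\tilde E=\tilde V-V_0$ satisfies
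\begin{equation}\label{size}
|\tilde E|\le R^4\ell,\qquad|D_y\tilde E|\le R^2\ell,\qquad|\partial_z\tilde E|\le R^4t^{-1}\ell,\qquad|D^2\tilde E|\le t^{-4\eta}\ell .
\end{equation}
Where $R^4\le G\le9R^4$, we also have
\begin{equation}\label{slack}
-D^2\tilde V(\xi,\xi)\le\big(t^{-1}-\tfrac34t^{-4\eta}\big)\xi_z^2+\ell\big(t^{-2\eta}|\xi_z||\xi|+|\xi|^2\big).
\end{equation}
\end{lemma}

The gain in \eqref{slack} will prevent singularities at positive times. It corresponds to the quartic blow-up profile $1/(t+y^4)$, which appears in \cite{CGM}.

\begin{proof}
\emph{Step 1: function classes.} Use the variables $(t,a)\in(0,1]\times[-2,2]$, and let $\lambda=t+|\psi(a)|$. Let $S^c$ consist of the smooth functions $P$ with
\[
|\partial_t^j\partial_a^kP|\le C_{jk}\lambda^{c-j}(2+|\log\lambda|)^{C_{jk}}\quad\text{for all }j,k .
\]
We have $|\psi^{(k)}|\le C_k|\psi|\,|\log|\psi||^{2k}$ and $\kappa\ge\lambda$. Hence $z,V_0\in S^1$, $\log\kappa\in S^0$ and $1/\kappa\in S^{-1}$. The derivatives in the original variables $(t,z)$ are $\partial_t-a\kappa^{-1}\partial_a$ and $\kappa^{-1}\partial_a$, and they map $S^c$ to $S^{c-1}$. The transport operator $\partial_t|_z+a\partial_z$ is the time derivative at fixed $a$. It maps $S^c$ \emph{onto} $S^{c-1}$: integrate from $t=0$ if $c>0$, and from $t=1$ otherwise.

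Let $|\mu|$ be the weighted degree of $y^\mu$. For $\nu\ge0$, let $\mathcal S_\nu$ consist of the sums $\sum_{|\mu|\le2\nu}y^\mu P_\mu$ with $P_\mu\in S^{1+(\nu-|\mu|)/2}$. Define $\mathcal S'_\nu$ in the same way with $P_\mu\in S^{(\nu-|\mu|)/2}$. A term of $L_j$ containing $\partial_z^k$ raises the degree in $y$ by at most $j-2+2k$. This is at most $2j$, since $k=2$ requires $j\ge2$. Therefore
\[
L_j\mathcal S_\nu\subset\mathcal S'_{\nu+j},\qquad\partial_z\mathcal S_\nu\cdot\partial_z\mathcal S_{\nu'}\subset\mathcal S'_{\nu+\nu'} .
\]
The operator $L_0$ lowers the degree in $y$. By descending induction on that degree, $\mathcal M=\partial_t|_z+a\partial_z+L_0$ maps $\mathcal S_\nu$ onto $\mathcal S'_\nu$.

\emph{Step 2: the series.} We have $LV_0=-|\gamma|^2/(2\kappa)$, so $L_0V_0=L_1V_0=0$. Take $V_1=0$, and for $\nu\ge2$ solve
\[
\mathcal MV_\nu=-\sum_{j=1}^\nu L_jV_{\nu-j}+\frac12\sum_{j=1}^{\nu-1}\partial_zV_j\,\partial_zV_{\nu-j},\qquad V_\nu\in\mathcal S_\nu .
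\]
Let $\hat\gamma(y)$ be the part of $\gamma(y,0)$ of weighted degree 2. When $\nu=2$, we choose the constant of integration in top degree so that
\begin{equation}\label{V2}
V_2=\tfrac12|\hat\gamma(y)|^2\log\kappa+\tfrac12G_0(y)a^2+(\text{terms of degree at most 3 in }y).
\end{equation}
On $\Omega_9$ we have $t\le\lambda\le CR^2$ and $|y^\mu|\le C_\mu R^{|\mu|}$. So the derivatives of order $k$ of $V_\nu$ are bounded by $t^{1+\nu/2-k-2(\nu+1)\eta}\ell$, with $\ell$ depending on $\nu$ and $k$. Choose $t_\nu\downarrow0$ so fast that the derivatives of order $k\le\nu$ of $\chi(t/t_\nu)V_\nu$ are bounded by $2^{-\nu}t^{1+2\nu/5-k}$. Set
\[
\tilde V=V_0+V_2+\sum_{\nu\ge3}\chi(t/t_\nu)V_\nu .
\]
Comparison with a long partial sum, together with Taylor's formula for the coefficients of $L$, shows that $\mathcal N(\tilde V)$ is flat.

\emph{Step 3: the bounds.} The derivatives of order $k\le2$ of the last sum are $O(t^{11/5-k})$, which is negligible. Each term $y^\mu P_\mu$ of $V_2$ has $P_\mu\in S^{2-|\mu|/2}$. This gives \eqref{size}, and also $|D_y^2V_2|\le\ell$ and $|D_y\partial_zV_2|\le t^{-2\eta}\ell$. It remains to bound $-\partial_z^2\tilde V$ where $G\ge R^4$.

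If $\psi'(a)\ge t^{3/2}$, then $-\partial_z^2\tilde V\le(t+t^{3/2})^{-1}+t^{-4\eta}\ell$, which suffices. Otherwise $|z|\le3t$, so $G_0\ge(1-o(1))R^4$. In this case $t\le\kappa\le(1+o(1))t$ and $|\psi''|+|\psi'''|\le t^{3/2}\ell$. Hence
\[
\partial_z^2\big(\tfrac12a^2\big)=\frac1{\kappa^2}-\frac{a\psi''}{\kappa^3}=\frac{1+o(1)}{t^2},\qquad
\partial_z^2\log\kappa=\frac{\psi'''}{\kappa^3}-\frac{2(\psi'')^2}{\kappa^4}=o(t^{-2}).
\]
Also $|\hat\gamma|^2\le CG_0$, and the lower terms in \eqref{V2} contribute at most $t^{-3\eta}\ell$. Since $R^4/t^2=t^{-4\eta}$, we get $-\partial_z^2\tilde V\le t^{-1}-(1-o(1))t^{-4\eta}$.
\end{proof}

\section{Proof of the Main Theorems}

\subsection{Proof of Theorem \ref{main1}}

By Lemma \ref{basic} and Proposition \ref{C11}, along a subsequence $V^\epsilon\to V$ and $DV^\epsilon\to DV$ locally uniformly, with $DV$ bounded and Lipschitz in $x$. The feedback $u^*(t,x,i)=\hat u(t,x,B^\intercal DV,i)$ is therefore Lipschitz in $x$. Suppressing $(t,x,i)$, put
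\[
\Delta(u,\zeta)=u\cdot\zeta+f(u)-F(\zeta).
\]
Strong convexity and the identity $\Delta_\zeta=u-\hat u(\zeta)$ give
\begin{equation}\label{gap}
\tfrac{\lambda_0}2|u-\hat u(\zeta)|^2\le\Delta(u,\zeta),\qquad\Delta(u,\zeta')\le2\Delta(u,\zeta)+C|\zeta-\zeta'|^2 .
\end{equation}

Let $(x,u)$ be an admissible pair with adjoint process $p$. Let $x^\epsilon$ be the state driven by the same control and the enlarged noise, so that $E\sup_t|x^\epsilon-x|^2\to0$. Apply It\^o's formula to $V^\epsilon(t,x^\epsilon,\alpha)$ and let $\epsilon\to0$. This gives
\begin{equation}\label{verif}
J(u)-V(0,x_0,i_0)=E\int_0^T\Delta\big(u(t),B^\intercal DV(t,x(t),\alpha(t))\big)\,dt .
\end{equation}
The closed-loop equation for $u^*$ has a unique strong solution. By \eqref{verif}, its control $\bar u$ is the unique optimal control. The same argument applies from any initial time, so $V=\cV$. The first inequality in \eqref{PL} follows from \eqref{gap}, \eqref{verif} and the stability of the Lipschitz closed-loop equation.

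Next consider the uniformly bounded processes $P^\epsilon=-w(t,x^\epsilon,\alpha)$ and $q^\epsilon_j=-\Gamma\sigma_j(t,x^\epsilon,\alpha)$. By It\^o's formula and the differentiated equation \eqref{HJB}, the Brownian coefficients of $P^\epsilon$ are $q^\epsilon_j$ and its drift is
\[
-(Db_0+\bu_aDB_a)^\intercal P^\epsilon-D\sigma_j^\intercal q_j^\epsilon+F^\epsilon_x-\Gamma B(u-\bu).
\]
This differs from $-H_x(t,x,u,\alpha,P^\epsilon,q^\epsilon)$ by at most $C|u-u^*(t,x,\alpha)|$, plus a term tending to zero in $L^2$. Also $P^\epsilon(T)\to p(T)$ in $L^2$. Apply It\^o's formula to $|p-P^\epsilon|^2$. The jumps and the added Brownian motions contribute nonnegative quadratic variation, so Gronwall's inequality gives the usual backward stability estimate. With $Y(t)=p(t)+DV(t,x(t),\alpha(t))$, its limit is
\begin{equation}\label{star}
E|Y(t)|^2\le CE\int_t^T|u(s)-u^*(s,x(s),\alpha(s))|^2ds .
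\end{equation}
For $u=\bar u$ we get $Y=0$. Hence $\bar u$ minimizes $-H$ pointwise and is stationary.

For general $u$, strong convexity gives $E\int_0^T\Delta(u,-B^\intercal p)\,dt\le\mathcal R(u)/(2\lambda_0)$. By \eqref{gap},
\[
\tfrac{\lambda_0}2|u-u^*|^2\le\Delta(u,B^\intercal DV)\le2\Delta(u,-B^\intercal p)+C|Y|^2 .
\]
Insert this into \eqref{star}. Gronwall's inequality yields $\sup_tE|Y(t)|^2\le C\mathcal R(u)$, and \eqref{verif} then gives the second inequality in \eqref{PL}. In particular every stationary control equals $\bar u$. \qed

\subsection{Proof of Theorem \ref{main2}}

We use the normal form of Subsection 5.5. The function $\tilde V$ is defined only near the focus. To extend it, we add to the Bellman equation a term which relaxes the solution towards $\tilde V$, a device known in data assimilation \cite{AOT}. This term will turn out to be flat, so that it can serve as a running cost. Below, $\tau<\min(T,\tau_0)$ is small and the constants do not depend on it.

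\medskip\noindent\emph{Step 1: a barrier and a terminal value.} Take $\chi_0,\chi_1\in C_c^\infty(\mathcal O;[0,1])$ with $\chi_0=1$ near 0 and $\chi_1=1$ on the support of $\chi_0$. Define
\[
A(t,x)(\xi,\xi)=\mathsf m(t)\chi_1(x)^2\xi_z^2+t^{-\eta}|\xi|^2,\qquad\mathsf m(t)=t^{-1}-\tfrac12t^{-4\eta}.
\]
By Young's inequality, the right side of \eqref{slack} is at most $A(\xi,\xi)-|\xi|^2$ for small $t$, wherever $\chi_1=1$. Moreover,
\[
\mathsf m'+\mathsf m^2\le-\tfrac12t^{-1-4\eta},\qquad|A(\xi,Z)|\le\mathsf m\chi_1|\xi_z|+Ct^{-\eta}|\xi| .
\]
A second use of Young's inequality gives, for small $t$,
\begin{equation}\label{barrier}
\partial_tA(\xi,\xi)+A(\xi,Z)^2\le-\tfrac\eta2t^{-1-\eta}|\xi|^2 .
\end{equation}

With $R=R(\tau)$ and $\chi_\tau=\chi(G/(8R^4))$, put
\[
h_\tau=\chi_\tau\tilde V(\tau,\cdot)+(1-\chi_\tau)\chi_0V_0(\tau+R^4,z).
\]
The function $V_0(\tau+R^4,z)$ satisfies \eqref{slack} at $t=\tau$. Its difference from $\tilde V(\tau,\cdot)$ satisfies the first three bounds in \eqref{size}. Since $|D\chi_\tau|\le CR^{-2}$ and $|D^2\chi_\tau|\le CR^{-4}$, the terms of $D^2h_\tau$ in which a cutoff is differentiated are covered by the last term of \eqref{slack}. Thus
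\[
|h_\tau|+|Dh_\tau|\le C_1,\qquad-\frac{11}{10\tau}\le D^2h_\tau\le\tau^{-5\eta},\qquad D^2h_\tau\ge-A(\tau)\ \text{ on }\{G\ge R^4\}.
\]
All higher derivatives of $h_\tau$ are bounded by powers of $1/\tau$.

\medskip\noindent\emph{Step 2: an exact solution.} Fix $0<t_1<\tau$, and append the noise fields $\sqrt\epsilon e_l$ with $\epsilon=e^{-1/t_1}$. The bounds on $\mathcal N(\tilde V)$ remain valid for $t\ge t_1$, uniformly in $t_1$. On $[t_1,\tau]$ consider
\begin{equation}\label{nudge}
\mathcal N(V)+f_1=0,\qquad f_1=c\,(\tilde V-V),\qquad c=t^{-2}\chi\big(G/R(t)^4\big),\qquad V(\tau)=h_\tau .
\end{equation}
For $|\zeta|>(2C_1+1)\|Z\|_\infty$, modify the nonlinearity $-\zeta^2/2$ so that it is smooth, concave and eventually affine. Then \eqref{nudge} has a $C_b^\infty$ solution. Suppose that on an interval $[t_2,\tau]$
\begin{equation}\label{boot}
|D^2V|\le2/t,\qquad\|f_1(t)\|_{C^2}\le1 .
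\end{equation}
Both inequalities are strict at $\tau$. We improve them in four stages.

(a) The bound on $f_1$ gives $|V|\le C$. By \eqref{first}, $|DV|\le e^{C\tau}(C_1+C\tau)\le2C_1+1$, so the modification is inactive. By \eqref{rep}, $D^2V\le C\tau^{-5\eta}\le1/t$.

(b) Each spatial derivative of $V$ is bounded by a power of $1/t$. To see this, argue by induction on the order $k\ge3$, and write $L=\frac12\sum\sigma_j^2+\sigma_0$. Commuting $k$ derivatives with $L$ produces terms bounded by $C_k\sum_j|\sigma_jD^kV|$ and by derivatives of order at most $k$. The former are absorbed by the term $\sum_j|\sigma_jD^kV|^2$ in $L|D^kV|^2$. In the differentiated nonlinearity, apart from the transport term, $D^kV$ has a coefficient bounded by $C_k(1+|D^2V|)\le C_k/t$. The term $-cD^kV$ has the favourable sign. Hence
\[
\big(\partial_t+L-(ZV)Z\big)|D^kV|^2\ge-\frac{C_k}t|D^kV|^2-C_kt^{-C_k},
\]
and the maximum principle proves the claim.

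(c) All spatial derivatives of $\mathcal E=V-\tilde V$ are $O(t^N)$ on $\Omega_2$, for every $N$. Indeed, on $\Omega_4$,
\begin{equation}\label{diff}
\big(\partial_t+L+vZ-c\big)\mathcal E=-\mathcal N(\tilde V),\qquad\mathcal E(\tau)=0,
\end{equation}
where $v=-\frac12Z(V+\tilde V)$ is bounded. Start the diffusion with generator $L+vZ$ at $(t,x)\in\Omega_3$, and write $R=R(t)$. On $\{G\le4R^4\}$ we have $|\sigma_jG|\le CR^3$ and $|LG|+|ZG|\le CR^2$. The exponential martingale inequality gives
\begin{equation}\label{exit}
\mathbb P\big(G\text{ increases by }R^4/2\text{ within a time }3t\big)\le\exp(-t^{-2\eta}/C).
\end{equation}
Off this event the path stays in $\Omega_4$. It also satisfies $c(s,x_s)=s^{-2}$ for $3t\le s\le4t$, because $R(3t)^4>7R^4$. Apply the Feynman--Kac formula up to $\min(4t,\tau)$, stopping earlier if the event occurs. We obtain
\[
|\mathcal E(t,x)|\le C_Nt^N+C\exp(-t^{-2\eta}/C)+Ce^{-1/(16t)} .
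\]
Interpolation with (b), on balls of radius $t^2$, proves the claim. For small $\tau$ it follows that $\|f_1(t)\|_{C^2}\le\frac12$, and that $|D^2\mathcal E|\le1$ on $\Omega_2$.

(d) Let $\Gamma=D^2V$. We show that $\Lambda=A+\Gamma\ge0$ on $\{G\ge R(t)^4\}$. This holds at $t=\tau$ by Step 1, and on $\{G=R(t)^4\}$ by (c) and \eqref{slack}. Inside the region $f_1=0$, so \eqref{second} and \eqref{boot} give
\[
(\partial_t+\mathcal L)\Lambda(\xi,\xi)=\partial_tA(\xi,\xi)+\Gamma(\xi,Z)^2+O(|\xi|^2/t).
\]
Now $\Gamma(\xi,Z)^2=A(\xi,Z)^2+\Lambda(\xi,Z)\,(\Gamma-A)(\xi,Z)$. The last product is removed by adding the drift $-\frac12(\Gamma-A)(\xi,Z)\,Z$ to the equation for $\xi$. That equation remains linear, with bounded coefficients on $[t_2,\tau]$. By \eqref{barrier}, for small $\tau$ the process $\Lambda(\xi,\xi)$ is then a supermartingale until it leaves the region. Optional stopping gives $\Lambda\ge0$.

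Use (a) and (d) outside $\Omega_1$, and (c) and \eqref{size} inside it. They give
\begin{equation}\label{sharp}
|D^2V(t,x)|\le\frac{11}{10t}.
\end{equation}
By continuity, \eqref{boot} and all its consequences hold on $[t_1,\tau]$.

Now fix $\tau$ and let $t_1\to0$. A subsequence converges to a smooth solution $V$ of \eqref{nudge} on $(0,\tau]\times\R^n$, with the original noise and the same bounds. By \eqref{diff}, the time derivatives of $\mathcal E$ are also $O(t^N)$ on $\Omega_2$. So $f_1=-c\,\mathcal E$ is flat, and it extends to an element of $C_b^\infty([0,\tau]\times\R^n)$.

\medskip\noindent\emph{Step 3: trajectories from the focus.} Fix $a\in[-1,1]$. For a progressive process $u$, let $x^u$ solve
\[
dx=(b_0+u\,e_z)\,dt+\sigma_j\,dW^j,\qquad x(0)=0,
\]
where $e_z$ is the constant coordinate vector. Define $(\Theta u)(t)=-\partial_zV(t,x^u(t))$ and $\|v\|_*=\sup_{0<t\le\tau_1}t^{-1/3}\|v(t)\|_{L^2}$. For $t\le\tau_1$,
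\[
\|x^u(t)-x^{u'}(t)\|_{L^2}\le(1+C\sqrt{\tau_1})\int_0^t\|u-u'\|_{L^2}\,ds .
\]
By \eqref{sharp}, the Lipschitz constant of $\Theta$ for $\|\cdot\|_*$ is at most $\frac{11}{10}\cdot\frac34(1+C\sqrt{\tau_1})$. This is less than 1 for small $\tau_1<\tau/2$.

Consider the constant control $a$. Since $\gamma_j(0)=\sigma_k\gamma_j(0)=0$, It\^o's formula gives $\|\gamma(x^a(t))\|_{L^2}\le Ct$. As $Lz$ vanishes near the origin, it follows that $\|z^a(t)-at\|_{L^2}\le Ct^{3/2}$. By the argument for \eqref{exit}, $(t,x^a(t))\in\Omega_1$ except with probability $O(t^N)$. On $\Omega_1$ we have
\[
|\partial_zV+a|\le|z-at|/t+C\sqrt t,
\]
by \eqref{size} and because $\partial_zV_0(t,at)=-a$ and $|\partial_z^2V_0|\le1/t$. Thus $\|\Theta a-a\|_*<\infty$, and $\Theta$ has a fixed point $u$ with $\|u-a\|_*<\infty$.

Until the first of $\tau_1$ and its exit from $\mathcal O$, the process $x^u$ is a strong solution of the closed-loop equation with drift $b_0-(ZV)Z$. Along it, $-ZV\to a$ in probability as $t\downarrow0$.

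\medskip\noindent\emph{Step 4: conclusion.} Restore the original drift $b_0$, and with it the original operator $\mathcal N$. Set
\[
\bar V=\chi(t/\tau)(g+V),\qquad f_0=-\mathcal N(\bar V),
\]
with $\bar V=0$ for $t\ge\tau$. By Step 2, $f_0\in C_b^\infty([0,T]\times\R^n)$. Let $M>\|Z\bar V\|_\infty$. The function $\bar V$ is uniformly Lipschitz in $x$, and $\bar V(t,x_0)\to g(x_0)$ as $t\downarrow0$. Apply It\^o's formula on $[t,T]$ and let $t\downarrow0$. For every admissible control,
\[
J(u)=g(x_0)+\frac12E\int_0^T\big(u(t)+Z\bar V(t,x(t))\big)^2dt .
\]
Each trajectory from Step 3 is defined up to a positive stopping time. It extends to $[0,T]$ under the feedback $-Z\bar V$, which is Lipschitz away from $t=0$. The resulting control $u^a$ is optimal. As $u^a(t)\to a-Zg(x_0)$ in probability when $t\downarrow0$, the controls $u^a$, $a\in[-1,1]$, are distinct.

Every optimal control satisfies \eqref{weak} \cite[Theorem 3.1]{LZ}; for these smooth data this is classical. Since $|u^a|<M$, we have $u^a=Z\cdot p^a$, where $p^a$ is the adjoint process. Hence $Z(x_0)\cdot p^a(0)=a-Zg(x_0)$. Let $J(x;u^a)$ be the cost of the same control process from the initial state $x$. It is differentiable at $x_0$ with gradient $-p^a(0)$, and it touches $\cV(0,\cdot)$ from above there. These gradients are distinct, so $\cV(0,\cdot)$ is not differentiable at $x_0$.

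Finally, the state and adjoint processes of a fixed control are Lipschitz in the initial state, in $L^2$. So the defect of $u^a$ from $x$ is $O(|x-x_0|^2)$. A uniform bound $J-\cV\le C\mathcal R$ would give $J(x;u^1)-J(x;u^{-1})=O(|x-x_0|^2)$, which contradicts $p^1(0)\ne p^{-1}(0)$. \qed

\subsection{Proof of Corollary \ref{cor}}

The hypothesis on singular values makes the rank constant in each regime, and puts the Moore--Penrose inverse of the matrix in $C_b^\infty$. The range condition therefore implies (A4), and Theorem \ref{main1} gives (i)--(iv). If the range condition fails at $(x_0,i_0)$, take $\mathcal Q=0$. Theorem \ref{main2} then provides data satisfying (A2)--(A3) for which all four statements fail. \qed

\section{Conclusion}

For affinely controlled drifts and costs satisfying (A2)--(A3), the noise fields and their first Lie brackets govern the unique solvability of the weak SMP. Under (A1) and (A4), the principle is necessary and sufficient without concavity in the state. Without switching, one point where the control leaves the span of these fields allows a smooth cost with a continuum of optimal controls.

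Several questions are not settled here. One is whether a nonoptimal stationary control can exist when the noise fields alone satisfy H\"ormander's condition of higher step. Others concern the converse for a prescribed nonzero generator, unbounded data, and controlled diffusion coefficients.

\end{document}
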